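\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\aA}{\mathcal{A}}
\newcommand{\aF}{\mathcal{F}}
\newcommand{\aG}{\mathcal{G}}
\newcommand{\aS}{\mathcal{S}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RN}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{A Pathwise Validity Proof for\\ Runtime Monitors of Supermartingale Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supermartingale certificate can be tested during deployment by betting on its observed increments. Giacobbe, Henzinger, Kueffner, Yu, and \v{Z}ikeli\'c proved that a monitor of this kind controls false alarms in discrete and continuous time, however it divides its capital among betting strategies. Their proof builds an auxiliary monitor, establishes three layers of supermartingales, applies Ville's inequality, and then repeats the argument for the actual monitor. We derive their full theorem, under the same assumptions, by taking the expectation of one pathwise inequality. The inequality involves only the total amount staked in each round, which is bounded until the alarm. The proof fits on a page and invokes no maximal inequality or optional stopping theorem.
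\end{abstract}

\section{Introduction}

Supermartingale certificates establish long-run properties of stochastic systems, such as safety or termination, through a bound on the expected change of a function of the state \citep{prajna2007,chakarov2013}. This bound is verified on a model, and the deployed system may fail to obey it. \citet{giacobbe2026} detect such failures from a single trajectory. Their monitor distributes one unit of capital over a growing collection of experts, lets each of them bet against the certificate, and raises an alarm when its wealth reaches $1/\delta$.

Their main theorem gives two guarantees. An alarm precedes every observation interval of excessive expected drift with probability at most $\delta$, and a valid certificate triggers an alarm with probability at most $\delta$. The proof follows the architecture of the monitor: it passes from single accounts to mixtures, and from mixtures to the funded total, once for each guarantee.

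How much of this architecture does the proof need? We show that one number per round suffices, namely the total amount that the experts stake. The wealth changes by this amount times the next score. Moreover, the amount cannot exceed the wealth, so it stays below $1/\delta$ until the alarm. The wealth at the alarm is therefore dominated by one plus a sum of certificate increments with \emph{bounded} coefficients, each known before its increment is observed. We can take the expectation of such a sum term by term, without first proving that any wealth process is integrable or a supermartingale.

Our contribution is twofold. First, we give a short, self-contained proof of the theorem (see Appendix~\ref{app:validity}, and Section~\ref{sec:comparison} for a comparison). Second, we obtain both guarantees as special cases of one slightly stronger bound (see Section~\ref{sec:betting}). The monitor is that of \citet{giacobbe2026}, and the techniques we combine are classical (see Section~\ref{sec:related}).

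\section{Certificates and false alarms}
\label{sec:setting}

\paragraph{Markov Process}
We adopt the setting of \citet{giacobbe2026}. The deployed system is an $\RN^d$-valued Markov process $(X_t)$ with respect to a filtration $(\aG_t)$, where $t$ ranges over $\NN_0$ or over $\RN_{\geq0}$. Their standing assumptions for continuous time are listed in Appendix~\ref{app:continuous}. Relations between random variables are understood almost surely.

\paragraph{Supermartingale Certificate}
Fix a measurable domain $\aS\subseteq\RN^d$ and measurable functions $f,l\colon\RN^d\to\RN$, with $l=0$ outside $\aS$. The \emph{expected-decrease condition} states that, for each $t$, on the event $\{X_t\in\aS\}$,
\begin{align*}
  \expe[f(X_{t+1})\mid X_t]-f(X_t)&\leq l(X_t) &&\text{in discrete time},\\
  \aA f(X_t)&\leq l(X_t) &&\text{in continuous time},
\end{align*}
where $\aA$ is the generator of the process.

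\paragraph{Observations}
The state is observed at times $t_n=nh$, where $h>0$ is fixed and equals $1$ in discrete time. Let $\aF_n\coloneqq\sigma(X_{t_0},\dots,X_{t_n})\subseteq\aG_{t_n}$. The drift allowed between two observations is $L_n\coloneqq l(X_n)$ in discrete time and $L_n\coloneqq\int_{t_n}^{t_{n+1}}l(X_r)\,\mathrm dr$ in continuous time. Both $f(X_{t_n})$ and $L_n$ are assumed integrable. We write
\[
  Z_n\coloneqq f(X_{t_{n+1}})-f(X_{t_n})-L_n,
  \qquad
  E_n\coloneqq\expe[Z_n\mid\aF_n]
\]
for the corrected increment and its conditional mean.

\paragraph{Problem Statement}
Let $\delta\in(0,1)$, and let $\tau_\delta$ be the index of the first alarm of the monitor defined in Section~\ref{sec:betting}. Theorem~2 of \citet{giacobbe2026} asserts that
\begin{align}
  &\prob\bigl(\tau_\delta<\infty\text{ and }E_k\leq0\text{ for every }k<\tau_\delta\bigr)\leq\delta,
  \label{eq:first}\\
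  &\prob(\tau_\delta<\infty)\leq\delta
  \quad\text{if the expected-decrease condition holds}.
  \label{eq:second}
\end{align}

\paragraph{Challenge}
In~\eqref{eq:first}, the certificate may be invalid, so the wealth need not be a supermartingale. Furthermore, \eqref{eq:second} is not a special case of~\eqref{eq:first}. A discrete-time process can visit states outside $\aS$, where even a valid certificate may have $E_n>0$.

\begin{example}[Starting outside the domain]
\label{ex:chain}
Consider a chain on $\{0,1,1/\delta\}$ with $X_0=0$. From $0$ it moves to $1$. From $1$ it moves to the absorbing state $1/\delta$ with probability $\delta$, and to $0$ otherwise. For $f(x)=x$, $l=0$, and $\aS=\{1\}$, the expected-decrease condition holds with equality. However, $E_0=1$, so \eqref{eq:first} says nothing about alarms at positive indices.
\end{example}

\section{Runtime monitoring as a single bet}
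\label{sec:betting}

We first recall the scores and the monitor of \citet{giacobbe2026}. We then introduce the total bet and use it to state a bound that covers both guarantees.

\subsection{Scoring schemes}

\paragraph{Assumptions}
The monitor has an integrable, $\aF_{n+1}$-measurable bound $\overline L_n\geq L_n$. It also has a finite, $\aF_n$-measurable loss bound $B_n\geq b_{\min}$, for a constant $b_{\min}>0$, such that the \emph{score}
\[
  W_n\coloneqq\frac{f(X_{t_{n+1}})-f(X_{t_n})-\overline L_n}{B_n}
\]
is at least $-1$. Hence $W_n$ is $\aF_{n+1}$-measurable and
\begin{align}
  -1\leq W_n\leq Z_n/B_n.
  \label{eq:score}
\end{align}

\subsection{Validity under general betting strategies}

\paragraph{Mixing experts}
At each index $s\in\NN_0$, the monitor launches a finite or countable set $\aA_s$ of experts. An \emph{admissible} choice of funding, weights, and stakes consists of
\begin{itemize}
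  \item $\aF_s$-measurable amounts $c_s\geq0$ with $\sum_{s}c_s\leq1$;
  \item $\aF_s$-measurable weights $\eta_{s,a}\geq0$ with $\sum_{a\in\aA_s}\eta_{s,a}=1$;
  \item $\aF_n$-measurable stakes $\lambda^a_{s,n}\in[0,1]$, for $n\geq s$, which vanish when $X_{t_n}\notin\aS$.
\end{itemize}
The account of expert $a\in\aA_s$ evolves by $G^a_{s,s}=1$ and $G^a_{s,n+1}=G^a_{s,n}(1+\lambda^a_{s,n}W_n)$. The wealth and the first alarm index are
\begin{align}
  M_n\coloneqq1-\sum_{s<n}c_s+\sum_{s<n}c_s\sum_{a\in\aA_s}\eta_{s,a}G^a_{s,n},
  \qquad
  \tau_\delta\coloneqq\inf\{n\in\NN_0:M_n\geq1/\delta\},
  \label{eq:wealth}
\end{align}
with $\inf\varnothing=\infty$. In particular, $M_0=1$. The sums converge because $0\leq G^a_{s,n}\leq\prod_{k<n}(1+|W_k|)$.

\paragraph{The total bet}
At index $n$, expert $a\in\aA_s$ holds the capital $c_s\eta_{s,a}G^a_{s,n}$ and risks the fraction $\lambda^a_{s,n}$ of it. Together, the experts risk
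\begin{align}
  H_n\coloneqq\sum_{s\leq n}c_s\sum_{a\in\aA_s}\eta_{s,a}G^a_{s,n}\lambda^a_{s,n}.
  \label{eq:bet}
\end{align}
By construction, $M_n$ and $H_n$ are $\aF_n$-measurable, and $H_n=0$ when $X_{t_n}\notin\aS$.

\paragraph{Probabilistic guarantees}
A positive drift helps the monitor only in a round in which it bets. We therefore track the sign of $H_kE_k$ in place of the sign of $E_k$.

\begin{theorem}
\label{thm:validity}
For all admissible funding, weights, and stakes,
\begin{align}
  \prob\bigl(\tau_\delta<\infty\text{ and }H_kE_k\leq0\text{ for every }k<\tau_\delta\bigr)\leq\delta.
  \label{eq:main}
\end{align}
Consequently, \eqref{eq:first} and~\eqref{eq:second} hold in both discrete and continuous time.
\end{theorem}

In words, the monitor is unlikely to raise an alarm before it has placed a bet on an actual violation. Appendix~\ref{app:validity} contains the complete proof.

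\begin{example}
In Example~\ref{ex:chain}, take $\overline L_n=0$ and $B_n=1$. Give all capital at index $0$ to one expert with stakes $\ind\{X_n=1\}$. Then $H_kE_k=0$ for every $k$, so \eqref{eq:main} covers every alarm. We have $M_1=1$ and $M_2=X_2\in\{0,1/\delta\}$, and zero wealth remains zero. Thus $\prob(\tau_\delta<\infty)=\delta$, and the bound is attained.
\end{example}

\section{Comparison of the proofs}
\label{sec:comparison}

The original proof has seven steps and relies on two lemmas and on Ville's inequality \citep[Appendices~A and~B]{giacobbe2026}. Table~\ref{tab:comparison} shows what takes the place of each part. The savings come from three choices. Summing over experts before taking expectations removes the layers. Stopping at the alarm before taking expectations makes the bets bounded, which settles integrability. Tracking $H_kE_k$ removes the second pass.

\begin{table}[ht]
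  \centering
  \caption{The parts of the original proof and their replacements.}
  \label{tab:comparison}
  \smallskip
  \small
  \begin{tabularx}{\linewidth}{@{}XX@{}}
    \toprule
    \citet{giacobbe2026} & Appendix~\ref{app:validity} below\\
    \midrule
    Lemma on conditional score means & Not needed; \eqref{eq:score} is used pathwise\\
    \addlinespace
    Auxiliary monitor and transfer back (Steps 1, 6) & The actual wealth, read at one stopping time\\
    \addlinespace
    Supermartingale property and integrability of accounts, mixtures, and total (Steps 2--4) & The algebraic facts $M_{n+1}-M_n=H_nW_n$ and $0\leq H_n\leq M_n$\\
    \addlinespace
    Ville's inequality (Step 5) & The expectation of a finite sum\\
    \addlinespace
    Second pass for valid certificates (Step 7) & A special case of~\eqref{eq:main}\\
    \addlinespace
    Five-step lemma for continuous time & One use of Fubini's theorem on $\{E_n>0\}$\\
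    \bottomrule
  \end{tabularx}
\end{table}

\section{Related work}
\label{sec:related}

The closest work is \citet{giacobbe2026}, which contains the only earlier proof of \eqref{eq:first} and~\eqref{eq:second} for this monitor that we know of. We retain their ideas of stopping at a first violation and of using the generator martingale in continuous time. Other monitors based on betting \citep{ramdas2023} address discrete-time barrier certificates \citep{cao2026}, robust stochastic models \citep{kurecka2026}, and risk bounds \citep{timans2025}. They apply Ville's inequality under a null hypothesis that holds throughout the run. \citet{dubey2026} allow the null to fail along the way, by setting the wealth to zero after a failure and applying Ville's inequality to the resulting supermartingale.

That a mixture of betting strategies is again a single strategy is well known. This fact underlies the universal portfolios of \citet{cover1991}, and it is recorded for sequential tests by \citet[Section~3]{wang2026} and for restarted tests by \citet[Appendix~C.5]{dubey2026}. \citet[Appendix~D]{giacobbe2026} also merge accounts with identical stakes to save memory. Our inequality~\eqref{eq:pathwise} is a pathwise form of the first-passage argument behind the inequality of \citet{ville1939}. Such pathwise forms of maximal inequalities were developed by \citet{acciaio2013} and, for level crossings, by \citet{gushchin2014}. What we add is their direct application to the certificate increments, with a stopping rule that serves both guarantees.

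\section{Conclusion}

We proved the false-alarm theorem for monitors of supermartingale certificates from one pathwise inequality. The experts, weights, and funding enter only through the total bet. The proof therefore applies unchanged to any monitor that starts with unit wealth and stakes an $\aF_n$-measurable amount $H_n\in[0,M_n]$, equal to zero outside $\aS$. This includes monitors that move capital between experts during the run.

\subsection*{AI use statement}
An AI model wrote this note, including its proof.

\appendix

\section{Continuous Time}
\label{app:continuous}

\paragraph{Continuous-time assumptions.}
The following are hypotheses of the original theorem \citep[Appendix~A]{giacobbe2026}. The filtration satisfies the usual conditions. The process is right-continuous, hence jointly measurable, and stays at its exit state once it leaves $\aS$. In addition:
\begin{itemize}
  \item \emph{Generator:} $\aA f$ is a finite measurable function that vanishes outside $\aS$ and satisfies $\aA f(X_t)=\lim_{u\downarrow0}\bigl(\expe[f(X_{t+u})\mid X_t]-f(X_t)\bigr)/u$ for each $t$.
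  \item \emph{Integrability:} $\expe\bigl[|f(X_0)|+\int_0^t(|\aA f(X_r)|+|l(X_r)|)\,\mathrm dr\bigr]<\infty$ for each $t$.
  \item \emph{Martingale:} $N^f_t\coloneqq f(X_t)-f(X_0)-\int_0^t\aA f(X_r)\,\mathrm dr$ is a right-continuous $(\aG_t)$-martingale.
\end{itemize}

\section{Validity}
\label{app:validity}

\begin{proof}[Proof of Theorem~\ref{thm:validity}]
\emph{Step 1: The monitor places one bet per round.}
Since $\sum_a\eta_{n,a}G^a_{n,n}=1$, we may include the index $s=n$ in both sums over $s$ in~\eqref{eq:wealth}:
\[
  M_n=\Bigl(1-\sum_{s\leq n}c_s\Bigr)+\sum_{s\leq n}c_s\sum_{a\in\aA_s}\eta_{s,a}G^a_{s,n}.
\]
The bracket and all summands are nonnegative, and $M_{n+1}$ is the same expression with each $G^a_{s,n}$ multiplied by $1+\lambda^a_{s,n}W_n$. As the stakes lie in $[0,1]$, comparison with~\eqref{eq:bet} gives
\begin{align}
  0\leq H_n\leq M_n,
  \qquad
  M_{n+1}-M_n=H_nW_n.
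  \label{eq:single}
\end{align}

\emph{Step 2: We bound the alarm indicator and take expectations.}
Define
\[
  T\coloneqq\inf\{n\in\NN_0:M_n\geq1/\delta\text{ or }H_nE_n>0\},
  \qquad
  K_n\coloneqq\ind\{n<T\}\,H_n/B_n.
\]
The event $\{n<T\}$ belongs to $\aF_n$, and on it we have $H_n\leq M_n<1/\delta$ and $H_nE_n\leq0$. Thus $K_n$ is $\aF_n$-measurable, $0\leq K_n\leq1/(\delta b_{\min})$, and $K_nE_n\leq0$.

For $m\in\NN_0$, let $A_m$ be the event that $\tau_\delta\leq m$ and $H_kE_k\leq0$ for every $k<\tau_\delta$. On $A_m$ we have $T=\tau_\delta\leq m$, so $M_{T\wedge m}\geq1/\delta$. Elsewhere, $M_{T\wedge m}\geq0$. By \eqref{eq:single} and~\eqref{eq:score},
\begin{align}
  \frac{\ind_{A_m}}{\delta}
  \leq M_{T\wedge m}
  =1+\sum_{n<m}\ind\{n<T\}H_nW_n
  \leq1+\sum_{n<m}K_nZ_n.
  \label{eq:pathwise}
\end{align}
Since $Z_n$ is integrable and $K_n$ is bounded and $\aF_n$-measurable, $\expe[K_nZ_n]=\expe[K_nE_n]\leq0$. Taking expectations in~\eqref{eq:pathwise} yields $\prob(A_m)\leq\delta$. The events $A_m$ increase to the event in~\eqref{eq:main}, which proves that bound. Because $H_k\geq0$, \eqref{eq:first} follows.

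\emph{Step 3: A valid certificate has $H_nE_n\leq0$ for every $n$.}
This claim turns \eqref{eq:main} into~\eqref{eq:second}. To prove it, assume the expected-decrease condition.

In discrete time, $H_n=0$ on $\{X_n\notin\aS\}$. On $\{X_n\in\aS\}$, the Markov property and the inclusions $\sigma(X_n)\subseteq\aF_n\subseteq\aG_n$ give
\[
  E_n=\expe[f(X_{n+1})\mid X_n]-f(X_n)-l(X_n)\leq0.
\]

In continuous time, $Z_n=N^f_{t_{n+1}}-N^f_{t_n}+\int_{t_n}^{t_{n+1}}(\aA f-l)(X_r)\,\mathrm dr$. For each $r$ the integrand is almost surely nonpositive, by the condition inside $\aS$ and because $\aA f=l=0$ outside. The event $F\coloneqq\{E_n>0\}$ lies in $\aF_n\subseteq\aG_{t_n}$, so the martingale increment integrates to zero over $F$. By the integrability assumption, Fubini's theorem applies and gives
\[
  \expe[\ind_FE_n]
  =\expe[\ind_FZ_n]
  =\int_{t_n}^{t_{n+1}}\expe\bigl[\ind_F\,(\aA f-l)(X_r)\bigr]\,\mathrm dr
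  \leq0.
\]
Hence $\prob(F)=0$, and so $H_nE_n\leq0$.
\end{proof}

\end{document}
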